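# A Short Proof of the Weight-Splitting Theorem for Least Squares Piecewise Linear Continuous Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a continuous curve of two linear segments that best fits, in the weighted least squares sense, $n$ points with distinct abscissae and positive weights. Kundu and Ubhaya showed that if the segments are not parallel and meet at the abscissa of a data point, then the weight $w_j$ of that point can be divided into $\lambda w_j$ and $(1-\lambda)w_j$, $0\le\lambda\le1$, so that each segment is a regression line for its own points. We prove this, with their uniqueness statement, without Lagrange multipliers or any case analysis of slopes and signs. Charging the point to the left line or to the right line gives two unconstrained error functions. No direction can decrease both, so a convex combination of their gradients vanishes, and its coefficient is $\lambda$. The argument also applies to an optimal curve of $k$ segments whose adjacent slopes differ. For two segments and sorted data, we include a short derivation of the known $O(n)$ bound for computing an optimal fit.

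**Keywords**—Least squares regression, Segmented regression, Piecewise linear continuous curve, Weight splitting, Common descent direction.

## 1. INTRODUCTION

When a broken line is fitted to data, continuity couples its segments, and a segment need not be the regression line of the points it covers. Hudson [1] treated the problem by separating joins that lie between two data abscissae, where the coupling has no effect, from joins that lie on one. See also Cromme, Kunath and Krebs [2] for several joins. Kundu and Ubhaya [3, Theorem 3.1] found that, for two segments, the coupling disappears in the second case as well, provided that the weight of one point is shared between them. We give a simpler proof of their theorem.

### The Two-Linear Fit Problem

Let $p_i=(x_i,y_i)$, $1\le i\le n$, be points with weights $w_i>0$, where $n\ge3$ and $x_1<\cdots<x_n$. Put $x_0=-\infty$ and $x_{n+1}=+\infty$. A *two-linear curve* $f$ is given by lines $L_1,L_2$ and a number $u$, its *join*, with $L_1(u)=L_2(u)$. It equals $L_1$ for $x\le u$ and $L_2$ for $x\ge u$. The lines may coincide. The curve is an *optimal fit* if it minimizes

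$$E(f)=\sum_{i=1}^n w_i\,[y_i-f(x_i)]^2$$

among all two-linear curves. We write $r_i=y_i-f(x_i)$ for its residuals. In [3] the join is confined to $[x_1,x_n]$. This is the same problem, because a curve with its join outside that interval agrees with a single line on the data. A *regression line* for points with nonnegative weights is any line minimizing their weighted squared error. It is unique if at least two of the weights are positive.

The proof in [3], the only earlier one known to us, imposes continuity at $x_j$ as a constraint. It obtains a Karush–Kuhn–Tucker multiplier for every $\lambda$ and shows that this multiplier is affine in $\lambda$. A multiplier of constant sign is then excluded by perturbations, in four cases determined by that sign and by the order of the slopes. Our proof imposes no constraint, since two nonparallel lines still meet after any small change. We also never need to know which way their intersection moves.

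The geometric step that replaces this analysis is classical. It is the two-vector case of Gordan's alternative [4], and it is familiar in multiobjective optimization, where common descent directions are obtained from the bisector of the gradients [5] or from their shortest convex combination [6]. The resulting condition is an instance of Clarke stationarity [7], which Yun, Sra and Jadbabaie [8, Section 3.1] express for ReLU networks by fractional coefficients at the data points lying on a kink. That theory gives another route to $\lambda$, through generalized gradients. The contribution here is a direct proof that needs only ordinary gradients and quotes none of these results.

Section 2 introduces the error functions and disposes of the easy positions of the join. Section 3 proves the theorem and a version for $k$ segments. Section 4 recovers the $O(n)$ bound of [3].

## 2. BASIC OBSERVATIONS AND RESULTS

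We identify a pair of lines $\ell_1(x)=s_1+t_1x$ and $\ell_2(x)=s_2+t_2x$ with the vector $\theta=(s_1,t_1,s_2,t_2)$. Fix an index $j$, and for $0\le\lambda\le1$ define

$$\begin{aligned}F_\lambda(\theta)={}&\sum_{i<j}w_i[y_i-\ell_1(x_i)]^2+\lambda w_j[y_j-\ell_1(x_j)]^2\\&+(1-\lambda)w_j[y_j-\ell_2(x_j)]^2+\sum_{i>j}w_i[y_i-\ell_2(x_i)]^2 .\end{aligned}$$

Thus $F_1$ charges $p_j$ to the left line, $F_0$ charges it to the right line, and $F_\lambda=(1-\lambda)F_0+\lambda F_1$. We use two observations.

**(A)** The two rows of $F_\lambda$ are convex quadratics in separate variables. Hence $\nabla F_\lambda(\theta)=0$ if and only if $\ell_1$ and $\ell_2$ minimize their respective rows, that is, are regression lines for the split weights.

**(B)** If $t_1\ne t_2$, the lines form a two-linear curve whose join $u=(s_2-s_1)/(t_1-t_2)$ is continuous in $\theta$. The error of this curve is $F_0(\theta)$ if $x_{j-1}<u\le x_j$, and $F_1(\theta)$ if $x_j\le u<x_{j+1}$.

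The following proposition covers the cases that need no splitting; compare [1] and [3, Theorem 2.2]. It is not used in Section 3.

**PROPOSITION 2.1.** *Let $L_1,L_2$ form an optimal fit with join $u$.*

(a) *If the lines are not parallel and $x_j<u<x_{j+1}$, where $1\le j<n$, then $L_1$ is a regression line for $p_1,\dots,p_j$ and $L_2$ is a regression line for $p_{j+1},\dots,p_n$.*

(b) *If $L_1=L_2$, then this line passes through all the points, and so is a regression line for every subset of them.*

**PROOF.** (a) By (B), the error equals $F_1$ for all nearby pairs of lines. Hence $\nabla F_1$ vanishes at the optimal pair, and (A) applies.

(b) Adding to the line any constant, or any multiple of $\max(x-x_m,0)$, gives a two-linear curve. Optimality therefore yields $\sum_i w_ir_i=0$ and $\sum_{i>m}w_ir_i(x_i-x_m)=0$. Taking $m=n-1,\dots,1$ in turn gives $r_n=\cdots=r_2=0$, and then $r_1=0$. ∎

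## 3. MAIN RESULTS

We now prove the theorem of Kundu and Ubhaya.

**THEOREM 3.1.** *Let nonparallel lines $L_1,L_2$ form an optimal fit with join $x_j$, where $1\le j\le n$. Then there is a $\lambda\in[0,1]$ such that*

(i) *$L_1$ is a regression line for $p_1,\dots,p_j$ when $w_j$ is replaced by $\lambda w_j$, and*

(ii) *$L_2$ is a regression line for $p_j,\dots,p_n$ when $w_j$ is replaced by $(1-\lambda)w_j$,*

*all other weights being unchanged. If $r_j\ne0$, then $\lambda$ is unique. If $r_j=0$, then every $\lambda\in[0,1]$ has these properties.*

**PROOF.** Let $\theta^*$ represent $L_1,L_2$, and put $g_\lambda=\nabla F_\lambda(\theta^*)=(1-\lambda)g_0+\lambda g_1$. By (A), properties (i) and (ii) together say that $g_\lambda=0$.

By (B), both $F_0(\theta^*)$ and $F_1(\theta^*)$ equal the optimal error, and every $\theta$ near $\theta^*$ gives a curve whose error is $F_0(\theta)$ or $F_1(\theta)$. Hence *no direction at $\theta^*$ decreases both $F_0$ and $F_1$.*

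If no $g_\lambda$ were zero, then $g_0$ and $g_1$ would be nonzero and not oppositely directed. Their bisector $d=g_0/|g_0|+g_1/|g_1|$ would make an acute angle with each of them, and $-d$ would decrease both functions. So $g_\lambda=0$ for some $\lambda\in[0,1]$.

Finally, $F_0$ and $F_1$ differ only in the term for $p_j$, which gives

$$g_1-g_0=-2w_jr_j\,(1,\;x_j,\;-1,\;-x_j).$$

Thus $\lambda\mapsto g_\lambda$ is one-to-one if $r_j\ne0$ and constant if $r_j=0$. ∎

When $r_j\neq0$, the first coordinate of the equation $g_\lambda=0$ gives the split explicitly:

$$\lambda=-\frac{1}{w_jr_j}\sum_{i<j}w_ir_i. \tag{3.1}$$

The proof makes little use of the number of segments. A *$k$-linear curve* is given by lines $L_1,\dots,L_k$ and joins $u_1<\cdots<u_{k-1}$ with $L_m(u_m)=L_{m+1}(u_m)$. It equals $L_m$ for $u_{m-1}\le x\le u_m$, where $u_0=-\infty$ and $u_k=+\infty$. Unlike [3], we do not require every segment to cover a data point.

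**THEOREM 3.2.** *Suppose that a $k$-linear curve minimizes $E$ among all $k$-linear curves, and that no two adjacent lines are parallel. Then the weight of each point with $x_i=u_m$ can be divided into two nonnegative parts, one for $L_m$ and one for $L_{m+1}$, so that every $L_m$ is a regression line for the points with $u_{m-1}\le x_i\le u_m$.*

**PROOF.** Let $\theta^*\in\mathbb R^{2k}$ list the coefficients of the lines. An *assignment* $\sigma$ charges each point lying at a join to one of the two adjacent lines, and each other point to the line covering it. Let $F_\sigma(\theta)$ be the resulting squared error. Every $F_\sigma(\theta^*)$ equals the optimal error. The joins vary continuously near $\theta^*$, so each nearby $\theta$ gives a $k$-linear curve whose error is $F_\sigma(\theta)$ for some $\sigma$. Hence no direction decreases all of the finitely many $F_\sigma$.

Let $g=\sum\mu_\sigma\nabla F_\sigma(\theta^*)$ be the shortest convex combination of their gradients. Moving from $g$ toward any $\nabla F_\sigma(\theta^*)$ cannot shorten it, so $g\cdot\nabla F_\sigma(\theta^*)\ge|g|^2$ for every $\sigma$. If $g\neq0$, then $-g$ decreases all the $F_\sigma$. Therefore $g=0$, and $\theta^*$ minimizes the convex function $\sum\mu_\sigma F_\sigma$. This function is the sum of $k$ separate regression errors, with the weights at the joins divided as stated. ∎

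## 4. ALGORITHM AND COMPUTATIONS

In [3], an optimal two-linear fit is computed by solving an equation for $\lambda$ at each index. The same $O(n)$ bound follows from Hudson's enumeration of joins [1], after which (3.1) supplies $\lambda$ if it is wanted. We first check that an optimum exists; a more general existence theorem is given in [9].

**LEMMA 4.1.** *There is an optimal two-linear fit with $x_2\le u\le x_{n-1}$.*

**PROOF.** If a curve $f$ has $u<x_2$, replace $L_1$ by the line through $(x_1,f(x_1))$ and $(x_2,f(x_2))$, and replace $u$ by $x_2$. No fitted value changes. The case $u>x_{n-1}$ is symmetric, so we need only consider $u\in[x_2,x_{n-1}]$.

For such curves, $L_1$ takes the fitted values at $x_1,x_2$, and $L_2$ takes those at $x_{n-1},x_n$. A bound on $E$ therefore bounds $\theta$. The function $E$ is continuous on the closed set of pairs $(\theta,u)$ with $L_1(u)=L_2(u)$ and $u\in[x_2,x_{n-1}]$, and its sublevel sets there are compact. Hence it attains its minimum. ∎

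**ALGORITHM 4.2** (for an optimal two-linear fit).

STEP 1. Tabulate the partial sums of $w_i$, $w_ix_i$, $w_ix_i^2$, $w_iy_i$, $w_ix_iy_i$ and $w_iy_i^2$.

STEP 2. For $2\le j\le n-1$, record the least squares fit of the form
$$a+b\min(x-x_j,0)+c\max(x-x_j,0).$$

STEP 3. For $2\le j\le n-2$, compute the regression lines for $p_1,\dots,p_j$ and for $p_{j+1},\dots,p_n$. If they are not parallel and meet strictly between $x_j$ and $x_{j+1}$, record the curve they form.

STEP 4. Return a recorded curve of least error. ∎

Every recorded curve is two-linear. To see that one of them is optimal, take the fit given by Lemma 4.1, choosing $u=x_2$ if its lines coincide. If its join is a data abscissa, Step 2 records a curve at least as good. Otherwise, Proposition 2.1(a) shows that Step 3 records the fit itself, since each of its lines is the unique regression line for at least two points.

Step 1 takes $O(n)$ arithmetic operations. Each fit in Steps 2 and 3 is found from normal equations in at most three unknowns. These are nonsingular, because the basis functions are linearly independent on the points concerned. Their coefficients, and the error of the fit, are obtained from $x_j$ and the tabulated sums in $O(1)$ operations. The whole algorithm therefore takes $O(n)$ operations.
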